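# Scale Separation in Place of Orthogonality: Disentangling Smooth Mixtures of Bounded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent factors cannot in general be recovered from their nonlinear mixtures. A recent account of why denoising auto-encoders nevertheless find them assumes that the factors move the image in orthogonal directions. Here we show that wide separation of scales can replace orthogonality. We consider independent, bounded scalar factors, each acting at most $\varepsilon$ times as strongly as the previous one, mixed by a map that is uniformly smooth and invertible relative to these scales. First, within this class, the noiseless data distribution determines every factor up to reflection and an error $O(\varepsilon)$, and this order is sharp. Second, we analyze an auto-encoder whose code predicts the errors of an ideal denoiser at one noise level per factor. Its encoder variances are small, fixed and distinct, its means are matched to a Gaussian prior, and its noise levels are weighted steeply from coarse to fine. For small enough $\varepsilon$, every near-optimal encoder, continuous or not, places each factor approximately on its own axis. The bounds do not depend on the image dimension, although the separation required for the second result grows rapidly with the number of factors. Finally, an example shows that replacing the prior in this objective by an information rate favors an entangled code.

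## 1 Introduction

A representation is disentangled when each of its coordinates follows one factor of variation in the data. Without supervision this goal is ill posed, because many nonlinear models with independent factors generate the same distribution (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). A theory of disentanglement must therefore name a property of the data that singles out the true factors, and an objective that responds to that property.

For variational auto-encoders, the property usually invoked is orthogonality. A diagonal Gaussian encoder favors decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Reizinger et al., 2022), which is useful if the true generator has them too.

Diffusion-based representation learning suggests another property: factors differ in scale, and noise erases them one at a time (Yue et al., 2024; Lyo et al., 2025). The InfoMax Auto-Encoder (IMAE) of Anonymous (2027) develops this idea and asks when disentanglement requires a prior over the latents. Its analysis, however, still assumes orthogonality, and compares the true factors only with their rotations, to leading order in the noise. This leaves open whether scale itself identifies the factors, and whether an objective can prefer them to *all* other codes.

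Here we answer both questions for smooth mixtures of bounded scalar factors with widely separated scales.

- **Identifiability.** If consecutive scales differ by a ratio of at most $\varepsilon$, two such models with the same noiseless distribution have the same factors, up to reflections and an error $O(\varepsilon)$. This order is attained (Theorem 3.1).
- **Optimal codes.** Consider a Gaussian encoder with small, fixed, distinct variances and prior-matched means, trained to predict an ideal denoiser's errors. With suitable weights and sufficiently small $\varepsilon$, every near-optimal such encoder is approximately disentangled (Theorem 3.2). No smoothness or invertibility is required of the encoder.
- **The role of the prior.** In a two-factor example with exactly orthogonal effects, replacing the prior by an information rate makes every accurate disentangled code suboptimal in the limit of wide separation (Proposition 4.1).

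## 2 Preliminaries

### 2.1 Identifiability of nonlinear mixtures

Known routes to identifiability use auxiliary variables (Khemakhem et al., 2020), sparse Jacobians (Zheng et al., 2022), orthogonal Jacobians (Gresele et al., 2021; Buchholz et al., 2022; Simon et al., 2026), or kinks in the source densities combined with analytic mixing (Manring & Huang, 2026). Approximate identifiability holds for nearly isometric mixing (Buchholz & Schölkopf, 2024), the regime opposite to ours. For diffusion models, Wang et al. (2025) give guarantees under partial labels or multiple views.

Monotone triangular maps are identifiable when their coordinate system is given (Xi & Bloem-Reddy, 2023). Such maps also arise from optimal transport with widely separated weights on given coordinates (Carlier et al., 2010). In our setting no coordinates are given, and a triangular structure has to be deduced from the data.

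### 2.2 Denoising residuals

Zhang et al. (2022) learn a code by filling in the error of a pretrained denoiser. Yue et al. (2024) write this correction as a function of the code and the noise level, and assign groups of latents to noise levels by hand. We use that form of correction but give every noise level the whole code. Two further observations inform our analysis: scores point normally to the data manifold (Stanczuk et al., 2024), and denoising errors across noise levels define a metric on images (Ohayon et al., 2025).

### 2.3 Gaussian noise stability

Let $\Phi$ be the standard normal distribution function. Let $\Lambda_r(p,q)$ be the joint distribution function of $(\Phi(G),\Phi(G'))$, where $G,G'$ are jointly standard normal with correlation $r$.

**Borell's inequality** (Borell, 1985; see Mossel & Neeman, 2015). *Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $rI$, where $0<r<1$. If the sets $A,B$ have Gaussian measures $p,q$, then $\Pr(W\in A,\,W'\in B)\le\Lambda_r(p,q)$.*

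The bound also holds for $\mathbb E[\varphi(W)\varphi'(W')]$ when $\varphi,\varphi'$ take values in $[0,1]$ and have means $p,q$. Indeed, with one function fixed, the expression is maximized by taking the other to be an indicator. It further extends to cross-covariance $\operatorname{diag}(r_i)$ with $0\le r_i\le r$, by averaging $\varphi'$ over the extra noise.

We combine this inequality with Hoeffding's covariance identity (see Cambanis et al., 1976) and a Hermite expansion. Hermite expansions were applied to encoder noise by Camuto & Willetts (2022), and to identifiability from correlated views by Klindt et al. (2026). That unequal encoder variances break rotational symmetry is noted by Kumar & Poole (2020).

## 3 The Residual Auto-Encoder

**Data.** Fix $K\ge1$, $L\ge 1$ and $\varepsilon\in(0,1)$. Take positive scales with $s_{k+1}\le\varepsilon s_k$, and put $S=\operatorname{diag}(s_1,\dots,s_K)$ and $s_{K+1}=\varepsilon s_K$. Throughout, $|\cdot|$ is the Euclidean norm, and the positive constants $c,C$ and those in $O(\cdot)$ depend **only on $K$ and $L$**.

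**Assumption 1.**

- **(A1) Independence.** $Y$ is uniform on $[0,1]^K$.
- **(A2) Scales.** The map $f:[0,1]^K\to\mathbb R^D$ satisfies
$$L^{-1}|S(y-y')|\le|f(y)-f(y')|\le L|S(y-y')|.$$
- **(A3) Smoothness.** $f$ is $C^2$, with $|\partial_i\partial_jf|\le L\min(s_i,s_j)$.
- **(A4) Unmodeled detail.** $X=f(Y)+N$ with $|N|\le Ls_{K+1}$. The variable $N$ may depend on $Y$ in any way.

Independent factors with positive $C^1$ densities on compact intervals reduce to (A1) by coordinatewise reparametrization, which changes only $L$. Since $L$ need not be small, the Jacobian columns may be far from orthogonal. The effect of a fine factor may also bend, stretch and rotate substantially as the coarser factors change.

**Encoder.** An encoder assigns to $X$ a mean $U\in\mathbb R^M$, with $M\ge K$, by any measurable and possibly randomized rule. The code is
$$Z_i=\sqrt{1-t_i}\,U_i+\sqrt{t_i}\,\zeta_i,\qquad \zeta\sim\mathcal N(0,I_M).\tag{1}$$
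The variances are fixed, with $0<t_1<\dots<t_K<t_{K+1}\le\dots\le t_M\le1$. If $M=K$, set $t_{K+1}=1$. Their smallest relevant gap is
$$g=\min\{t_1,\ t_2-t_1,\ \dots,\ t_{K+1}-t_K\}.$$
We impose the prior on the aggregate distribution of $U$, in the manner of Wasserstein auto-encoders (Tolstikhin et al., 2018).

**Distortion.** For a small $\nu>0$, put one noise level $\sigma_k=s_k/\nu$ above each scale. Let $\xi\sim\mathcal N(0,I_D)$ be independent of everything else, and let $\hat x_k(x)=\mathbb E[X\mid X+\sigma_k\xi=x]$ be the ideal unconditional denoiser. The code supplies an additive correction:
$$\ell_k(U)=\frac1{s_k^2}\inf_a\mathbb E\big|X-\hat x_k(X+\sigma_k\xi)-a(Z)\big|^2,\qquad \mathcal L(U)=\sum_{k=1}^K\alpha_k\ell_k(U).\tag{2}$$
The infimum is over all measurable functions. The scales are needed only up to constant factors, which can be absorbed into $L$.

Write $G_k=\Phi^{-1}(Y_k)$. The *true code* $U^*$ is $(G_1,\dots,G_K)$, padded with independent standard normals. Its loss is attained by an encoder with exactly Gaussian means: draw the factors from their posterior given $X$, and output the corresponding true code.

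### 3.1 Identifiability from scale

**Theorem 3.1 (Sharp approximate identifiability).** *Let $Y$ satisfy (A1). Let $f$ and $\tilde f$ satisfy (A2)–(A3) with the same $K,L,\varepsilon$, each with its own scales. Suppose $f(Y)$ and $\tilde f(Y)$ have the same distribution, and put $\psi=\tilde f^{-1}\circ f$. Then, for each $k$,*
$$\sup_y|\psi_k(y)-y_k|\le C\varepsilon\qquad\text{or}\qquad\sup_y|\psi_k(y)-(1-y_k)|\le C\varepsilon .$$
*For $K\ge2$ and $L\ge2$, the order $\varepsilon$ cannot be improved.*

The proof is in Appendix A.1. Intuitively, a smooth path along a coarse factor cannot tilt much into a fine direction without leaving the thin data set. The rescaled Jacobian of $\psi$ is therefore nearly triangular, and conservation of probability fixes its diagonal.

### 3.2 Multiscale disentanglement

Theorem 3.1 compares two regular models. A learned code need not be regular, and the next result covers this case. Here $W_1$ is the Wasserstein distance.

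**Theorem 3.2 (Near-optimal codes are disentangled).** *Under Assumption 1, suppose*
$$\alpha_K\ge2,\qquad\alpha_k\ge\alpha_{k+1}^{12},\qquad\varepsilon^{1/10}\le\nu\le\frac1{\alpha_1},\qquad t_K\le\frac c{\log\alpha_1}.$$
*Call an encoder admissible if $W_1\big(\operatorname{law}(U),\mathcal N(0,I_M)\big)\le1/\alpha_1$. Every admissible encoder with $\mathcal L(U)\le\mathcal L(U^*)+1$ satisfies*
$$\min_\pm\ \mathbb E\big|U_k\pm\Phi^{-1}(Y_k)\big|\le C\,g^{-2}\alpha_k^{-1/6},\qquad k=1,\dots,K.$$
*In particular, this holds for every admissible encoder whose loss is within $1$ of the infimum over admissible encoders.*

For example, take $\alpha_k=A^{12^{K-k}}$, $\nu=1/\alpha_1$, and variances spaced by order $1/\log\alpha_1$. The error is then $O(A^{-1/6}\log^2A)$ whenever $\varepsilon\le\alpha_1^{-10}$, for every $D$ and every $M\ge K$. We have not optimized the exponents.

The complete proof is in Appendices A.2–A.4. Intuitively, at noise level $\sigma_k$ the denoiser recovers the coarser factors and averages out the finer ones. The predictable part of its error is a curve traced by $Y_k$, whose shape depends on the coarser factors. Among all ways of coupling this curve to a Gaussian mean, Borell's inequality favors those whose level sets are parallel half-spaces. The distinct variances then select the least noisy axis that is still free.

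## 4 Two Examples

### 4.1 Removing the prior

Consider the thin circular sector
$$f(y)=(1+y_1)\big(\cos\varepsilon(y_2-\tfrac12),\ \sin\varepsilon(y_2-\tfrac12)\big).$$
Its factors are independent, exactly orthogonal and separated in scale. As $\varepsilon\to0$ with $\nu=\varepsilon^{1/10}$, Lemma A.2 reduces $\ell_k$, up to a term independent of the code, to $D_k=\operatorname{mmse}(F_k\mid Z)$, where
$$F_1=Y_1-\tfrac12,\qquad F_2=(1+Y_1)(Y_2-\tfrac12).$$

**Proposition 4.1 (Compression favors an entangled code).** *There is $d_0>0$ with the following property in this limit. Let $Z_1,Z_2$ be the outputs of arbitrary independent channels applied to $Y_1$ and $Y_2$ separately, with $0<D_1,D_2\le d_0$. Then the code $\tilde Z_k=F_k+\sqrt{D_k}\,\zeta_k$ has distortions at most $D_1,D_2$, and*
$$I(Y;\tilde Z)\le I(Y;Z)-0.03\ \text{nats}.$$

The code $\tilde Z$ has the form (1) after rescaling, and its second latent mixes both factors. So for any weights, replacing the prior by a rate penalty makes these disentangled codes strictly suboptimal.

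### 4.2 Letting the correction see the noisy image

IMAE allows its guidance to depend on the noisy image as well as on the code. Allowing an arbitrary such dependence removes the guarantee.

**Proposition 4.2 (Unrestricted guidance hides reflections).** *Let $K=M=2$ and $X=(Y_1,\varepsilon Y_2)$, with parameters as in Theorem 3.2. Replace $a(Z)$ in (2) by an arbitrary function $a(X+\sigma_k\xi,Z)$. Then $U=(G_1,\operatorname{sgn}(G_1)G_2)$ is standard Gaussian and satisfies $\mathcal L(U)\le\mathcal L(U^*)+1$, although $U_2$ is independent of $Y_2$.*

Both propositions are proved in Appendix A.5.

## 5 Discussion

For smooth mixtures of bounded factors, wide scale separation does the work usually assigned to orthogonality. The parts of objective (2) play distinct roles. Denoising isolates each scale, the Gaussian prior straightens each factor into a linear direction, and the encoder variances align those directions with the axes. The Gaussian prior, often criticized for its rotational symmetry, is useful here because of its isoperimetry.

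The results have limits. They concern population optima with an ideal denoiser, and say nothing about training dynamics. They exclude circular or unbounded factors, several factors at one scale, and learned encoder variances. Theorem 3.2 concerns objective (2), so it neither proves nor refutes optimality of disentangled codes for IMAE's own parametrized guidance. It also needs far more separation than Theorem 3.1. Whether exact minimizers attain the $O(\varepsilon)$ rate remains open.

## A Appendix

### A.1 Proof of identifiability from scale

The bound is trivial when $\varepsilon$ exceeds a constant, so assume $\varepsilon$ is small.

**Setup.** By (A2), the number $\mathsf N(r)$ of balls of radius $r$ needed to cover the support is comparable to $\prod_j\max(1,s_j/r)$. Hence $\inf_r r^k\mathsf N(r)\asymp s_1\cdots s_k$, and the two models have comparable scales. After enlarging $L$, we may use the same $S$ for both.

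The map $\psi$ is a measure-preserving homeomorphism of the cube. By invariance of domain it preserves the interior, where it is a $C^2$ diffeomorphism. We work there and extend by continuity. Put
$$J=Df\,S^{-1},\qquad\tilde J=(D\tilde f\circ\psi)\,S^{-1},\qquad A=S\,D\psi\,S^{-1}.$$
Then $J=\tilde JA$ and $|\det A|=1$. All three matrices have singular values in $[c,C]$.

Reflect the coordinates of $\tilde f$ so as to minimize $\eta=\max_k\sup_y|\psi_k(y)-y_k|$, and note that $\eta\le1$. Put $\vartheta=\sqrt{\varepsilon\eta}+\varepsilon$. We show that $\eta\le C\vartheta$, which implies $\eta\le C\varepsilon$.

**Step 1 (near triangularity).** Fix $y$ and $k$. Choose $\tau=\pm\vartheta$ so that $y+\tau e_k$ lies in the cube, and let $d=\psi(y+\tau e_k)-\psi(y)$. By (A2), $|Sd|\le Cs_k\vartheta$. Also $|d_i|\le2\eta$ for $i>k$.

Expand $f(y+\tau e_k)-f(y)$ in both models. In the second model, move the first $k$ coordinates before the others. By (A3),
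$$\tau s_kJ_k+O(s_k\vartheta^2)=\sum_{j\le k}s_jd_j\tilde J_j+O(s_k\vartheta^2)+O(s_{k+1}\eta).$$
Dividing by $\tau s_k$ shows that $J_k$ is within $C(\vartheta+\varepsilon\eta/\vartheta)\le C\vartheta$ of the span of $\tilde J_1,\dots,\tilde J_k$. Therefore $A_{ik}=O(\vartheta)$ for $i>k$.

**Step 2 (volumes).** Let $\omega_k$ be the ratio of the $k$-dimensional volume spanned by $J_1,\dots,J_k$ to that spanned by $\tilde J_1,\dots,\tilde J_k$, and put $\omega_0=1$. These ratios lie in $[c,C]$, and $\omega_K=1$. Step 1 gives
$$\omega_k=\omega_{k-1}|A_{kk}|+O(\vartheta).\tag{3}$$
For $j<k$, (A3) gives $|\partial_kJ_j|\le L\varepsilon$ and
$$|\partial_k\tilde J_j|\le\sum_iL\frac{s_i}{s_j}\,|A_{ik}|\frac{s_k}{s_i}\le C\varepsilon.$$
So $\omega_{k-1}$ varies by $O(\varepsilon)$ along each line parallel to $e_k$.

**Step 3 (downward induction).** Suppose $\omega_k=1+O(\vartheta)$ everywhere. By (3),
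$$|\partial_k\psi_k|=|A_{kk}|=1/\omega_{k-1}+O(\vartheta).$$
Thus $\partial_k\psi_k$ never vanishes, and it is constant up to $O(\vartheta)$ along each line parallel to $e_k$. These lines have length $1$ and $\psi_k$ takes values in $[0,1]$. Hence $|\partial_k\psi_k|\le1+O(\vartheta)$, and so $\omega_{k-1}\ge1-O(\vartheta)$.

Exchanging the two models preserves $\eta$ and inverts each volume ratio. The same argument therefore gives $\omega_{k-1}\le1+O(\vartheta)$, which completes the induction.

It follows that $\partial_k\psi_k=\pm1+O(\vartheta)$ for every $k$, with one sign on the connected cube. Since $\psi_k\in[0,1]$, it is uniformly within $C\vartheta$ of $y_k$ or of $1-y_k$. Hence $\eta\le C\vartheta$.

**Sharpness.** Take $f(y)=Sy$ with $s_2=\varepsilon s_1$. Fix a nonzero, smooth, divergence-free vector field compactly supported in $(0,1)^2$. Let $\phi$ be its flow for time $c_0\varepsilon$, acting on $(y_1,y_2)$, and put $\tilde f=f\circ\phi$.

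Since $\|\phi-\mathrm{id}\|_{C^2}=O(c_0\varepsilon)$, we have $S\,D\phi\,S^{-1}=I+O(c_0)$, and the nonzero second derivatives of $\tilde f$ are $O(c_0s_2)$. For a small constant $c_0$, the map $\tilde f$ thus satisfies (A2)–(A3) with $L=2$. It generates the same distribution as $f$, while $\psi=\phi^{-1}$ moves some point by order $\varepsilon$. ∎

### A.2 The denoising residual isolates one scale

**Setup.** In Appendices A.2–A.4, $\nu$ is below a small constant and $\varepsilon\le\nu^{10}$. Define
$$m_k(y_{\le k})=\mathbb E[f(Y)\mid Y_{\le k}=y_{\le k}].$$
Each $m_k$ inherits (A3). For $j\le k$, the derivative $\partial_jm_k$ differs from $\partial_jf$ by $O(s_{k+1})$. So $m_k$ also satisfies (A2) in its $k$ variables, with constant $2L$.

Fix $k$ and write $u=y_{<k}$ and $v=y_k$. Let $J(u)$ have columns $\partial_jm_{k-1}(u)/s_j$ for $j<k$. Let $P=P(u)$ be the orthogonal projection onto their span, and put $P^\perp=I-P$. For $k=1$ we have $P=0$. When $S$ acts on $u$, we restrict it to the first $k-1$ coordinates. Define the *band*
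$$F_k(u,v)=s_k^{-1}P^\perp(u)\big(m_k(u,v)-m_{k-1}(u)\big).$$

**Lemma A.1 (Bands are embedded curves).** *The functions $F_k$ and $\partial_vF_k$ are bounded by $C$ and are $C$-Lipschitz. Moreover, there is a constant $b=b(K,L)>0$ such that $|F_k(u,v)-F_k(u,v')|\ge b|v-v'|$.*

*Proof.* The matrix $J$ is Lipschitz, with singular values in $[c,C]$, so $P$ is Lipschitz. By (A2)–(A3), the function $m_k-m_{k-1}$, its first derivatives, and the first derivatives of $\partial_vm_k$ are all $O(s_k)$. This proves the first claim.

Let $d=m_k(u,v')-m_k(u,v)$ and write $Pd=J\lambda$, so that $|\lambda|\le Cs_k|v-v'|$. The point $u'=u-S^{-1}\lambda$ is within $C\varepsilon$ of $u$.

Suppose first that $u$ is at least $C\varepsilon$ from the boundary, so that $u'$ lies in the cube. Along the segment from $u$ to $u'$ we have $\partial_jm_k/s_j=J_j(u)+O(\varepsilon)$. Therefore
$$m_k(u',v')-m_k(u,v)=P^\perp d+O(\varepsilon s_k|v-v'|).$$
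The left side has norm at least $s_k|v-v'|/(2L)$, which gives the lower bound. It extends to the remaining $u$ because $\partial_vF_k$ is Lipschitz in $u$. ∎

**Lemma A.2 (Residual expansion).** *We have*
$$\big\|X-\hat x_k(X+\sigma_k\xi)-s_kF_k(Y_{\le k})+\sigma_kP\xi\big\|_{L^2}\le C\nu s_k.\tag{4}$$
*Consequently, uniformly over codes,*
$$\ell_k(U)=\text{const}_k+D_k(Y,U)+O(\nu),\qquad D_k(Y,U):=\mathbb E\big|F_k-\mathbb E[F_k\mid Z]\big|^2,$$
*where $\text{const}_k$ does not depend on $U$.*

*Proof.* Write $\sigma=\sigma_k$, $u=Y_{<k}$ and $R=X-m_{k-1}(u)$. Then
$$|R|\le C\nu\sigma,\qquad|\mathbb E[R\mid u]|\le C\nu^2\sigma,\qquad\sigma\le\nu^9s_{k-1},$$
where the last bound applies for $k>1$.

Let $(X',u',R')$ be a fresh posterior draw given $X+\sigma\xi$. Put
$$V=(X'-X)/\sigma,\qquad\lambda=S(u'-u)/\sigma,\qquad \bar V=\mathbb E[V\mid X,Y,\xi].$$
Then $|V|\le C(1+|\lambda|)$ and $X-\hat x_k=-\sigma\bar V$. Since $P^\perp R=s_kF_k+O(s_{k+1})$, inequality (4) follows once we show
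$$\|\bar V-V_*\|_{L^2}\le C\nu^2,\qquad V_*:=P\xi-P^\perp R/\sigma.\tag{5}$$
For $k=1$ there is no $\lambda$, and the localization below is unnecessary.

*Localization.* Partition the domain of $u$ into congruent boxes whose $j$th side lies between $\sigma/(2s_j)$ and $\sigma/s_j$. Let $p$ be their common probability, and let $q_Q$ be the density of $X+\sigma\xi$ given $u\in Q$. Bayes' rule gives
$$\Pr(u\in Q,\ u'\in Q')\le p\int\min(q_Q,q_{Q'}).$$
Given $u\in Q$, the image $X$ is within $C\sigma$ of the value of $m_{k-1}$ at the center of $Q$. For boxes whose indices differ by $n\in\mathbb Z^{k-1}$, these values are at least $c\sigma|n|$ apart. Testing with their bisecting hyperplane bounds the integral by $Ce^{-c|n|^2}$. Summing over boxes gives
$$\Pr(|\lambda|>x)\le Ce^{-cx^2}.$$

Let $\bar V_{\rm in}$ be the posterior mean of $V$ conditioned on $|\lambda|\le1/\nu$. Then $|\bar V_{\rm in}|\le C/\nu$, and the tail bound gives $\|\bar V-\bar V_{\rm in}\|_{L^2}\le C\nu^2$.

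With probability $1-O(\nu^8)$, the point $u+\sigma S^{-1}\lambda$ lies in the cube for all $|\lambda|\le1/\nu$. Both $\bar V$ and $V_*$ have bounded fourth moments, so the complementary event contributes $O(\nu^2)$ to (5). From now on, fix $(X,Y)$ in the likely event.

*Comparison with a flat model.* For $|\lambda|\le1/\nu$, write
$$V=V_0+e,\qquad V_0=J(u)\lambda-R/\sigma.$$
By (A3), $e=R'/\sigma+O(\nu^9|\lambda|^2)$. Hence $|e|\le C\nu$, and its prior conditional mean $\bar e(\lambda)$ satisfies $|\bar e|\le C\nu^2$. Set $e=0$ for $|\lambda|>1/\nu$.

Given $\xi$, let $\pi$ be the law under which $\lambda\in\mathbb R^{k-1}$ has density proportional to $\exp(-|\xi-V_0|^2/2)$, and $e$ has its prior conditional law given $\lambda$. Under $\pi$,
$$V_0=V_*-\chi,\qquad T:=\xi-V_0=P^\perp\xi+\chi+P^\perp R/\sigma,$$
where $\chi\sim\mathcal N(0,P)$. The restricted posterior has density with respect to $\pi$ proportional to
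$$w=\mathbf 1_{\{|\lambda|\le1/\nu\}}\exp\big(\langle T,e\rangle-|e|^2/2\big).$$
Writing $\pi(\cdot)$ for expectation under $\pi$, we obtain
$$\bar V_{\rm in}-V_*=\frac{\pi\big(w(e-\chi)\big)}{\pi(w)}.\tag{6}$$

*Expansion.* Now let $\xi$ be random as well. The law of $(\lambda,e)$ depends on $\xi$ only through $P\xi$, so $P^\perp\xi$ is independent of $(P\xi,\chi,\lambda,e)$. The vectors $P\xi$ and $\chi$ have dimension less than $K$. It follows that $|\lambda|$, $\langle T,e\rangle/\nu$ and $\langle T,\bar e\rangle/\nu^2$ are sub-Gaussian, with constants independent of $D$. Thus, in every fixed $L^p$,
$$w=1+\langle T,e\rangle+O(\nu^2).$$
The numerator of (6) is therefore
$$\pi(e)-\pi(\chi)-\pi(\langle T,e\rangle\chi)+O_{L^2}(\nu^2).$$
Here $\pi(\chi)=0$. Given $\xi$, both $T$ and $\chi$ are functions of $\lambda$, so $e$ can be replaced by $\bar e$ in the other two terms. The numerator is thus $O(\nu^2)$ in $L^2$.

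The denominator is $1+O(\nu)$ in $L^{12}$, so it is below $1/2$ with probability $O(\nu^{12})$. On that event we use $|\bar V_{\rm in}|\le C/\nu$ and the fourth moment of $V_*$, which together contribute $O(\nu^2)$. This proves (5).

*The loss.* Let $B=s_k^{-1}\mathbb E[X-\hat x_k\mid X,Y]$. Since $\xi$ is independent of $(X,Y,Z)$, orthogonality gives $\ell_k=\text{const}_k+\operatorname{mmse}(B\mid Z)$. By (4), $\|B-F_k\|_{L^2}\le C\nu$. The square root of the mmse is $1$-Lipschitz in $L^2$ and $F_k$ is bounded, which proves the last claim. ∎

### A.3 Gaussian isoperimetry selects an axis

Write $r_i=1-t_i$, $D_k^*=D_k(Y,U^*)$ and $\delta_k=\min_\pm\mathbb E|U_k\pm G_k|$. In this subsection $U$ may be coupled to $Y$ arbitrarily. We first assume that the coarser factors are encoded exactly.

**Lemma A.3 (One scale).** *Suppose $U\sim\mathcal N(0,I_M)$, $Y_{\le k}$ is uniform on $[0,1]^k$, and $U_{<k}=G_{<k}$. Then*
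$$D_k(Y,U)-D_k^*\ge c(g\delta_k)^6-Ce^{-c/t_K}.$$

*Proof.* Let $(Y,U)$ and $(Y',U')$ be conditionally independent copies given $Z$. The pairs $(U_i,U_i')$ are independent and Gaussian, with correlations $r_i$. Given $(U,U')$, the vectors $Y$ and $Y'$ are independent draws from the conditional laws of the factors given $U$ and given $U'$.

Write $F=F_k$, $u=Y_{<k}$ and $v=Y_k$, and use primes for the second copy. Then
$$D_k=\tfrac12\mathbb E|F(u,v)-F(u',v')|^2.$$
The law of $(u,u')$ is the same as for the true code. We condition on this pair.

*Borell's inequality.* The function $w\mapsto\Pr(v\le p\mid u,\,U_{\ge k}=w)$ has Gaussian mean $p$, because both $v$ and $U_{\ge k}$ are independent of $u$. The correlations between $U_{\ge k}$ and $U'_{\ge k}$ are at most $r_k$. Section 2.3 therefore gives
$$\Delta(p,q):=\Lambda_{r_k}(p,q)-\Pr(v\le p,\ v'\le q\mid u,u')\ge0,$$
with equality for the true code.

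Put $\kappa(p,q)=\langle\partial_vF(u,p),\partial_vF(u',q)\rangle$. The function $\frac12|F(u,v)-F(u',v')|^2$ equals $-\int_v^1\!\int_{v'}^1\kappa\,dq\,dp$ plus a function of $v$ and a function of $v'$. The conditional marginals of $v$ and $v'$ are uniform under both codes. Hence
$$D_k-D_k^*=\mathbb E\iint\kappa\,\Delta\,dp\,dq.\tag{7}$$

*Curved bands.* The kernel $\kappa$ may be negative away from the diagonal, so we need a further argument. Let
$$\mathcal T=\{(p,q):v\le p<q<v'\}\cup\{(p,q):v'\le q<p<v\}.$$
This is a triangle with side $l=|v-v'|$. For $p\ne q$, uniformity of the marginals gives
$$\Delta(p,q)=\Pr\big((p,q)\in\mathcal T\big)-{\Pr}_*\big((p,q)\in\mathcal T\big),\tag{8}$$
where the star denotes the true code.

By Lemma A.1, there is a constant $l_0$ such that $\kappa\ge b^2/2$ whenever $|u-u'|\le l_0$ and $|p-q|\le l_0$. Take $\rho\le l_0$ and suppose $|u-u'|\le\rho$. Split
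$$\kappa-b^2/2=\kappa_0+\kappa_1$$
into its parts on $|p-q|\le\rho$ and on $|p-q|>\rho$. Then $\kappa_0\ge0$.

We claim that $\iint_{\mathcal T}\kappa_1\ge0$ for all $v,v'$, if $\rho$ is a small enough constant. For $l\le l_0$, the integrand is nonnegative. For $l>l_0$, use the symmetry of $\kappa$ at $u'=u$ and its Lipschitz dependence on $u'$:
$$\iint_{\mathcal T}\kappa\ge\tfrac12|F(u,v)-F(u,v')|^2-C\rho l^2\ge(b^2/2-C\rho)\,l^2.$$
The constant $b^2/2$ accounts for $b^2l^2/4$ of this integral, and $\kappa_0$ accounts for at most $C\rho l\le C\rho l^2/l_0$. The claim follows.

By (8) and the claim, $\iint\kappa_1\Delta\ge-C\Pr_*(|v-v'|>\rho)$. This probability and $\Pr(|u-u'|>\rho)$ are both at most $Ce^{-c/t_K}$, because $U_i-U_i'\sim\mathcal N(0,2t_i)$. Since $\kappa$ and $\Delta$ are bounded, (7) gives
$$D_k-D_k^*\ge\tfrac{b^2}2\,\mathcal I-Ce^{-c/t_K},\qquad \mathcal I:=\iint\mathbb E\Delta\,dp\,dq\le1.\tag{9}$$

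*Alignment.* Hoeffding's identity gives
$$r_k-\mathbb E[G_kG_k']=\iint_{\mathbb R^2}\mathbb E\Delta\big(\Phi(x),\Phi(x')\big)\,dx\,dx'.$$
On the square $[-x_0,x_0]^2$, changing variables bounds the integral by $2\pi e^{x_0^2}\mathcal I$. Two distribution functions with uniform marginals differ by at most $\min(p,q,1-p,1-q)$, so the rest of the plane contributes at most $8e^{-x_0^2/2}$. Choosing $e^{-x_0^2/2}=\mathcal I^{1/3}$ yields
$$r_k-\mathbb E[G_kG_k']\le C\mathcal I^{1/3}.\tag{10}$$

Expand $\mathbb E[G_k\mid U]$ in orthonormal Hermite polynomials, with coefficients $\beta_n$. Then
$$\sum_n\beta_n^2\le1,\qquad\mathbb E[G_kG_k']=\sum_n\beta_n^2\prod_ir_i^{n_i}.$$
Since $G_k$ is independent of $U_{<k}$, we have $\beta_n=0$ unless $n$ involves an index $i\ge k$. For every such $n\ne e_k$, the product is at most $r_{k+1}$ or at most $r_kr_1$. Both are at most $r_k-g^2$.

With $\varrho=\beta_{e_k}=\mathbb E[G_kU_k]$, inequality (10) now gives $g^2(1-\varrho^2)\le C\mathcal I^{1/3}$. Finally,
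$$\delta_k^2\le2(1-|\varrho|)\le2(1-\varrho^2).$$
Hence $\mathcal I\ge c(g\delta_k)^6$, and (9) completes the proof. ∎

The next lemma lets us apply this result when the coarser factors are encoded only approximately.

**Lemma A.4 (Perturbation).**

*(i) For any two pairs $(Y,U)$ and $(\tilde Y,\tilde U)$ on a common probability space,*
$$|D_k(Y,U)-D_k(\tilde Y,\tilde U)|\le C\big(\mathbb E|Y_{\le k}-\tilde Y_{\le k}|+g^{-1/2}\,\mathbb E|U-\tilde U|\big).$$

*(ii) If $Y$ is uniform and $U\sim\mathcal N(0,I_M)$, then*
$$D_k(Y,U)-D_k^*\ge c(g\delta_k)^6-Cg^{-1/2}\sum_{j<k}\delta_j^{1/2}-Ce^{-c/t_K}.$$

*Proof.* (i) Given both pairs, the two Gaussian codes can be coupled to agree except with probability at most $|U-\tilde U|/\sqrt{t_1}$. Apply the optimal decoder for either pair to the other. This decoder is bounded and $F_k$ is bounded and Lipschitz, which gives the estimate.

(ii) Changing the sign of a latent does not change $D_k$, so assume $\delta_j=\mathbb E|U_j-G_j|$ for $j<k$. Put $d=\sum_{j<k}\delta_j$. If $d=0$, apply Lemma A.3. If $d>1$, the claim follows from boundedness.

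Otherwise, take a fresh standard Gaussian vector $\zeta'$ and define
$$\tilde U_{<k}=\sqrt{1-d}\,U_{<k}+\sqrt d\,\zeta',\qquad\tilde U_{\ge k}=U_{\ge k},\qquad\tilde Y_{<k}=\Phi(\tilde U_{<k}).$$
Then $\tilde U$ is standard Gaussian, and $\mathbb E|\tilde U-U|+\mathbb E|\tilde Y_{<k}-Y_{<k}|\le C\sqrt d$.

The law of $(\tilde U_{<k},Y_k)$ is within total variation $\sqrt d$ of the law of $(\sqrt{1-d}\,G_{<k}+\sqrt d\,\zeta',\,Y_k)$. The latter is the product of a standard Gaussian law and a uniform law. A maximal coupling conditional on $\tilde U_{<k}$ therefore gives a uniform variable $\tilde Y_k$, independent of $\tilde U_{<k}$, with $\Pr(\tilde Y_k\ne Y_k)\le\sqrt d$.

The new pair satisfies the hypotheses of Lemma A.3. By Cauchy–Schwarz, its error satisfies $\tilde\delta_k\ge\delta_k-2d^{1/4}$, so $\tilde\delta_k^6\ge\delta_k^6/32-Cd^{3/2}$. By (i), its distortion is within $Cg^{-1/2}\sqrt d$ of $D_k(Y,U)$. Combining these estimates with $\sqrt d\le\sum_{j<k}\delta_j^{1/2}$ proves (ii). ∎

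### A.4 Assembling the theorem

*Proof of Theorem 3.2.* If $\alpha_K$ is below a constant, the conclusion is trivial. We may therefore assume that $\nu$ is small enough for the preceding lemmas.

Couple $U$ to a standard Gaussian $\tilde U$ with $\mathbb E|U-\tilde U|\le1/\alpha_1$, and let $\delta_k$ denote the errors of $\tilde U$. Lemmas A.2 and A.4(i), together with $\alpha_1\nu\le1$, give
$$\sum_k\alpha_k\big(D_k(Y,\tilde U)-D_k^*\big)\le Cg^{-1/2}.$$
The condition on $t_K$ ensures that $\alpha_1e^{-c/t_K}\le1$. Applying Lemma A.4(ii) and using $\sum_{j>k}\alpha_j\le K\alpha_{k+1}$, we obtain
$$\sum_k\alpha_k(g\delta_k)^6\le Cg^{-1/2}+Cg^{-1}\sum_{k<K}x_k,\qquad x_k:=\alpha_{k+1}(g\delta_k)^{1/2}.$$
Young's inequality gives $Cg^{-1}x_k\le\frac12x_k^{12}+C'g^{-12/11}$. The condition on the weights gives $x_k^{12}\le\alpha_k(g\delta_k)^6$. These terms can therefore be absorbed on the left:
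$$\sum_k\alpha_k(g\delta_k)^6\le Cg^{-2}.$$
Thus $\delta_k\le Cg^{-4/3}\alpha_k^{-1/6}$. Returning from $\tilde U$ to $U$ adds at most $1/\alpha_1$.

The last assertion of the theorem holds because an admissible encoder attains $\mathcal L(U^*)$. ∎

### A.5 Proofs for the examples

**The bands of the sector.** Here $m_1(y_1)=(1+y_1)(1+O(\varepsilon^2))e_1$, so for $k=2$ the projection $P$ is onto $e_1$. The two bands are
$$(y_1-\tfrac12)(1+O(\varepsilon^2))\,e_1\qquad\text{and}\qquad(1+y_1)\,\varepsilon^{-1}\sin\varepsilon(y_2-\tfrac12)\,e_2.$$
They converge uniformly to the targets stated in Section 4.1.

*Proof of Proposition 4.1.* Since the channels are independent, $I(Y;Z)=I(Y_1;Z_1)+I(Y_2;Z_2)$. Revealing $Y_1$ to the decoder can only reduce its error, so
$$D_2\ge\mathbb E(1+Y_1)^2\cdot\operatorname{mmse}(Y_2\mid Z_2)=\tfrac73\operatorname{mmse}(Y_2\mid Z_2).$$
Both factors have differential entropy zero. The Gaussian maximum-entropy bound therefore gives
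$$I(Y;Z)\ge\tfrac12\log\tfrac73-\tfrac12\log\big((2\pi e)^2D_1D_2\big).$$

Estimating $F_k$ by $\tilde Z_k$ has error $D_k$, and
$$I(Y;\tilde Z)=h(\tilde Z)-\tfrac12\log\big((2\pi e)^2D_1D_2\big).$$
Differential entropy is upper semicontinuous under weak convergence with convergent second moments. Hence, as $D_1,D_2\to0$,
$$\limsup h(\tilde Z)\le h(F_1,F_2)=\mathbb E\log(1+Y_1)=2\log2-1.$$
The result follows because $\tfrac12\log\tfrac73-(2\log2-1)>0.037$. ∎

*Proof of Proposition 4.2.* The distributional claims follow from the symmetry of $G_2$. For the true code, the optimal decoder estimates each pixel from its own noisy value and its own latent.

For the reflected code, estimate $\operatorname{sgn}(G_1)$ by $\operatorname{sgn}(Y_1+\sigma_k\xi_1-\frac12)$, multiply $Z_2$ by this estimate, and apply the same decoder. The variable $\operatorname{sgn}(G_1)\zeta_2$ is again independent standard noise. We can therefore couple the two codes so that their reconstructions agree whenever the sign is estimated correctly.

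The sign is wrong with probability at most $\min(1,\sigma_k)$. In that case only the second pixel is affected, and its squared error is at most $\varepsilon^2$. With $s_1=1$ and $s_2=\varepsilon$, the excess loss is at most
$$\alpha_1\varepsilon^2+\alpha_2\,\varepsilon/\nu\le2\nu^8\le1.\qquad∎$$
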